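\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}

\title{Edge Exchangeable Graphs:\\ Pathwise Gaussianity and Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We couple the entire trajectory of the centred vertex count of an edge exchangeable graph to a Gaussian process, with an error that is polylogarithmic in the expected number of vertices. The generating measure may be any deterministic measure on edges of bounded size over a countable vertex set. No connectedness or regular variation is assumed. If the expected vertex count at time $t$ is at least $\log^2 t$, a logarithmic error is unavoidable. Under a polylogarithmic lower bound on the variance, we deduce an integral test for the almost sure envelopes of the vertex count and a law of the iterated logarithm.
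\end{abstract}

\section{Introduction}
\subsection{Model}

Fix an integer $k\ge1$ and a deterministic probability measure $\mu$ on the subsets of $\mathbb N$ with at most $k$ elements, which we call edges. The graphs of \cite{eriksson} arise when $\mu$ is carried by pairs, and the infinite urn scheme when it is carried by singletons. It will be convenient to permit the empty edge.

\begin{definition}
Let $e_1,e_2,\ldots$ be independent with law $\mu$. In \textbf{discrete time}, $\T:=\{0,1,\ldots\}$ and $V_t:=e_1\cup\dots\cup e_t$. In \textbf{continuous time}, $\T:=[0,\infty)$ and $V_t:=e_1\cup\dots\cup e_{N(t)}$, where $N$ is an independent Poisson process of rate one.
\end{definition}

Statements that do not specify the time set apply to both. We write
\[
X_t:=|V_t|-\E|V_t|,\qquad \sigma^2(t):=\V[|V_t|],\qquad M_i:=\mu\{e:i\in e\},
\]
\[
m(t):=\sum_i(1-\ee^{-M_it}),\qquad \Lambda(t):=1+\log(1+m(t)).
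\]
The function $m$ is the expected vertex count in continuous time, and is within $k$ of it in discrete time.

\subsection{Contributions}

Eriksson \cite[Theorem 14]{eriksson} proved that the vertex count of a graph at a single large time is asymptotically Gaussian, provided that the variance diverges and the graph is eventually forever connected. We remove the connectedness assumption and treat all times at once. Theorem \ref{main} gives, for every $\mu$ as above, a Gaussian process $Z$ with the covariance of $X$ such that
\[
X_t=Z_t+O(\Lambda(t)^9)\quad\text{almost surely.}
\]
If $m(t)\ge\log^2t$ for large $t$, every coupling has expected maximal error at least $c\Lambda(t)$ up to time $t$ (Proposition \ref{lower}). Thus a power of $\Lambda$ is the right scale. We do not determine the best exponent.

If $\sigma(t)\ge\Lambda(t)^9\sqrt{\log\log t}$ for large $t$, we show that $X_t/\sigma(t)$ has exactly the same continuous increasing envelopes as standardized Brownian motion (Theorem \ref{test}).

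The coupling implies a central limit theorem only when $\sigma(t)/\Lambda(t)^9\to\infty$. So that our results contain the theorem of \cite{eriksson} in full, the appendix gives a short separate argument for variances that diverge more slowly.

\subsection{Structure}
Section \ref{prelim} collects elementary estimates and two quoted theorems. Section \ref{gauss} constructs the coupling, Section \ref{sharp} proves the lower bound and Section \ref{env} proves the integral test.

\subsection{Motivation}
An edge exchangeable graph is a growing object, and the results of \cite{eriksson} on connectedness and completeness describe what it does at all sufficiently late times. A central limit theorem cannot answer questions of that kind about the vertex count. The distinction also matters in the generalized unseen species problem \cite{species}, where $t\mapsto|V_t|$ is the discovery curve and an observer may inspect it repeatedly.

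\subsection{Related Work}
\subsubsection{Previous Work on the Vertex Count}
The model was introduced in \cite{crane,cai}. Janson \cite[Problem 6.9]{janson} asked whether the vertex count is asymptotically normal. The proof in \cite{eriksson} couples $V_t$ to an urn scheme, which requires that only finitely many edges bring two new vertices. For urns, the central limit theorem is due to Karlin \cite{karlin} and Dutko \cite{dutko}. Functional limit theorems \cite{ck} and laws of the iterated logarithm \cite{bik} were obtained for urns under regular variation assumptions. Our concern is $k\ge2$, where every two vertices may be dependent even after Poissonization. We know of no earlier strong approximation of the vertex count for general $\mu$ in that case.

\subsubsection{Previous Work on Gaussian Couplings}
The prototype of our theorem is that of Koml\'os, Major and Tusn\'ady \cite{kmt}. Extensions to dependent sequences and fields, such as \cite{blw,bk}, use decay of dependence along the index set, which we do not have. Chatterjee \cite{chatterjee} brought Stein's method to strong approximation.

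Several ingredients of our proof are borrowed. Identity (A) below is a Stein coupling in the spirit of Chen and R\"ollin \cite{cr}. Transport along a Gaussian interpolation goes back to Otto and Villani \cite{ov}, and was combined with Stein identities by Ledoux, Nourdin and Peccati \cite{lnp} and by Bonis \cite{bonis}. For independent summands, Ruan \cite{ruan} constructs one coupling that controls all spectral projections. Our splitting of derivatives by scale imitates the paraproduct of harmonic analysis, and our dyadic encoding of partial sums is the Rademacher--Menshov device.

\section{Preliminaries and Notation}\label{prelim}

Constants $c,C>0$ depend only on $k$ unless we say otherwise. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $|\cdot|$, $|\cdot|_1$ for the Euclidean and $\ell^1$ norms of a vector. As in \cite{eriksson}, a property holds \textbf{eventually forever} if it holds for all sufficiently large $t\in\T$.

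Discard the vertices with $M_i=0$, put $q_i:=1-M_i$ and $\mu_e:=\mu(\{e\})$, and note that $\sum_iM_i\le k$. Let $T_i<T_i'$ be the first two times at which an edge containing $i$ is drawn, and let $\mathcal F_t$ be the history up to time $t$.

The function $m$ is increasing and concave with $m(0)=0$ and $m'\le k$. Hence $\Lambda(t)\le\Lambda(s)(1+\log(t/s))$ for $0<s\le t$, which gives
\begin{equation}\label{slow}
\frac{\Lambda(t)}t\le\frac{\Lambda(s)}s,\qquad \sum_{s=1}^n\frac1{\Lambda(s)}\le\frac{2n}{\Lambda(n)}.
\end{equation}
In discrete time $0\le\ee^{-M_it}-q_i^t\le M_i$ and $P(T_i=s)\le3M_i\ee^{-M_is}$. Therefore, in either time,
\begin{equation}\label{means}
0\le\E|V_t|-m(t)\le k,\qquad \E|V_t|-\E|V_s|\le3(m(t)-m(s))\quad(s\le t).
\end{equation}

In discrete time define
\[
\pi_s:=\mu\{e:e\subset V_{s-1}\},\qquad \kappa=\kappa(\mu):=\sum_{s\ge1}P(\pi_s<1/2).
\]
Some finite set of edges of positive mass has total mass at least $1/2$, and $\kappa$ is at most the expected time needed to draw them all. So $\kappa$ is finite for every $\mu$.

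We will pass from discrete to continuous time by slowing the process down.

\begin{lemma}\label{lazy}
For $0<\epsilon\le1/2$ let $\mu^\epsilon:=\epsilon\mu+(1-\epsilon)\delta_\emptyset$. Then $\kappa(\mu^\epsilon)=0$, and the function $m$ associated with $\mu^\epsilon$ is $s\mapsto m(\epsilon s)$. As $\epsilon\to0$, its discrete time vertex counts at times $\lfloor t_1/\epsilon\rfloor,\ldots,\lfloor t_n/\epsilon\rfloor$ converge in law, with their means and covariances, to the continuous time counts for $\mu$ at $t_1,\ldots,t_n$.
\end{lemma}
\begin{proof}
The first two claims follow from the definitions. The numbers of draws from $\mu$ made by the given times are binomial and converge jointly to $N(t_1),\ldots,N(t_n)$. The vertex counts are at most $k$ times these numbers, so their squares are uniformly integrable.
\end{proof}

The next lemma says that no vertex is very late.

\begin{lemma}\label{late}
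In discrete time, $\sum_iP(M_iT_i'>x\Lambda(T_i))\le C\ee^{-x/2}$ for $x\ge4$. In particular $R:=\max\{1,\sup_iM_iT_i'/\Lambda(T_i)\}$ satisfies $\|R\|_p\le Cp$ for $p\ge1$.
\end{lemma}
\begin{proof}
The gap $T_i'-T_i$ is an independent copy of $T_i$, and $\E\ee^{M_iT_i/2}\le6$. By Markov's inequality, conditionally on $T_i$, the sum is at most
\[
18\sum_{s\ge1}\sum_iM_i\ee^{-M_is/2}\ee^{-x\Lambda(s)/2}
\le18\ee^{-x/2}\int_0^\infty\frac{m'(s/2)}{(1+m(s/2))^2}\,ds\le36\ee^{-x/2}.\qedhere
\]
\end{proof}

Besides the Gaussian inequalities of Slepian, Sudakov, Fernique and Borell \cite{lt}, we use the following two results.

\begin{theorem}[\cite{bblm}, Theorems 2 and 4]\label{BBLM}
Let $F$ be a bounded function of independent variables $e_1,\ldots,e_n$, and let $F_r$ be its value when $e_r$ is replaced by an independent copy. Let $V^+:=\sum_r\E[(F-F_r)_+^2\mid e_1,\ldots,e_n]$, and let $U$ be a function of $e_1,\ldots,e_n$ with $(F-F_r)_+\le U$ for all $r$. Then, for $p\ge2$ and an absolute constant $C$,
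\[
\|F-\E F\|_p\le C\big(\sqrt p\,\|\sqrt{V^+}\|_p+p\|U\|_p\big).
\]
\end{theorem}

\begin{theorem}[Superposition principle, \cite{ags}, Theorem 8.2.1]\label{super}
Let $(\rho_\tau)_{\tau\in[0,1]}$ be a weakly continuous curve of probability measures on $\mathbb R^d$ solving $\partial_\tau\rho_\tau+\operatorname{div}(b_\tau\rho_\tau)=0$ in distributions. Suppose that $b$ is Borel and $\int_0^1\!\int|b_\tau|^q\,d\rho_\tau\,d\tau<\infty$ for some $q>1$. Then there is a random absolutely continuous path $\gamma$ with $\gamma_\tau\sim\rho_\tau$ for all $\tau$ and $\dot\gamma_\tau=b_\tau(\gamma_\tau)$ for almost all $\tau$.
\end{theorem}

\section{Gaussianity}\label{gauss}

\begin{theorem}\label{main}
For every probability measure $\mu$ on edges of size at most $k$, the process $(V_t)_{t\in\T}$ can be coupled with a centred Gaussian process $(Z_t)_{t\in\T}$, which has continuous paths and the same covariance as $X$, so that
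\[
\E\Big[\sup_{t\in\T}\frac{|X_t-Z_t|}{\Lambda(t)^9}\Big]\le C.
\]
In continuous time $C$ depends only on $k$. In discrete time it depends only on $k$ and $\kappa(\mu)$.
\end{theorem}

Here is the plan. We encode the trajectory as a vector on which each vertex has a bounded effect, and from which each $X_t$ is recovered by a linear functional of polylogarithmic norm. Deleting one draw gives a Stein identity for this vector. We then move its law continuously to the Gaussian law, with a velocity that is small in every direction. This needs two facts about the graph: dependence between vertices cannot cancel much variance, and the random coefficients in the Stein identity are concentrated.

\subsection{Comparison of Variances}

Work for the moment in discrete time, and let $\varphi$ be a finitely supported function on the positive integers. Put $h_i(s):=\varphi(s)-\E\varphi(s+T_i)$. Since $T_i$ is memoryless, the Doob decomposition of $\varphi(T_i)$ is
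\begin{equation}\label{doob}
\varphi(T_i)-\E\varphi(T_i)=\sum_{s\ge1}1_{T_i\ge s}\,(1_{i\in e_s}-M_i)\,h_i(s).
\end{equation}
With $H_i(s):=\sum_{r\ge s}q_i^{r-1}h_i(r)^2$, it follows that $\V[\varphi(T_i)]=M_iq_iH_i(1)$.

\begin{lemma}\label{var}
In either time, let $\varphi$ be a finite linear combination of the functions $1_{(0,t]}$, $t\in\T$. Then
\begin{align}
\V\Big[\sum_i\varphi(T_i)\Big]&\le C\sum_i\V[\varphi(T_i)],\label{up}\\
\sum_i\V[\varphi(T_i)]&\le C\,\V\Big[\sum_i\varphi(T_i)\Big]+C\kappa\sup\varphi^2.\label{down}
\end{align}
In continuous time $\kappa$ may be replaced by zero, and \eqref{up} holds for arbitrary functions $\varphi_i$ in place of $\varphi$, provided that the sum converges in $L^2$.
\end{lemma}
\begin{proof}
In continuous time the first arrival times of the edges are independent. Reveal them in a fixed order. The martingale difference of $\varphi_i(T_i)$ at $e$ vanishes unless $i\in e$, so Cauchy--Schwarz gives \eqref{up} with $C=k$. The continuous case of \eqref{down} follows from the discrete one by Lemma \ref{lazy} and Fatou's lemma.

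So let time be discrete, and put $\zeta_s(e):=\sum_{i\in e}1_{T_i\ge s}h_i(s)$. By \eqref{doob}, the martingale differences of $\sum_i\varphi(T_i)$ are
\[
D_s=\zeta_s(e_s)-\sum_e\mu_e\zeta_s(e).
\]
The variance of the sum is therefore at most $k\sum_iM_iH_i(1)$. The same holds for the sum over the vertices with $q_i\ge1/2$. Fewer than $2k$ vertices remain, so the triangle inequality gives \eqref{up}.

As $\zeta_s$ vanishes on a set of edges of mass $\pi_s$, Cauchy--Schwarz gives $\E[D_s^2\mid\mathcal F_{s-1}]\ge\pi_s\sum_e\mu_e\zeta_s(e)^2$. Hence
\[
\sum_e\mu_e\sum_s\E\zeta_s(e)^2\le2\V\Big[\sum_i\varphi(T_i)\Big]+4k^2\kappa\sup\varphi^2.
\]
On the other hand $\sum_j\V[\varphi(T_j)]\le\sum_e\mu_e\sum_{j\in e}H_j(1)$. It remains to show that
\begin{equation}\label{edge}
H_j(1)\le C\sum_s\E\zeta_s(e)^2\quad\text{whenever }j\in e.
\end{equation}

Choose $i\in e$ with $q_i$ maximal and put $g_j:=h_i-h_j$ for $j\in e$. The recursion $h_j(s)=\varphi(s)-\varphi(s+1)+q_jh_j(s+1)$ yields
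\[
g_j(s)=(q_i-q_j)\sum_{l\ge1}q_j^{l-1}h_i(s+l).
\]
If $q_j<q_i$, Cauchy--Schwarz gives $g_j(s)^2\le\frac{(q_i-q_j)^2}{q_i-q_j^2}q_i^{1-s}H_i(s+1)$. Thus
\begin{equation}\label{volterra}
q_j^{s-1}g_j(s)^2\le w_j(s)H_i(s+1),\qquad w_j(s):=(q_i-q_j)(q_j/q_i)^{s-1},
\end{equation}
and $\sum_sw_j(s)\le1$. If $q_j=q_i$, then $g_j=0$ and we take $w_j=0$. Next,
\[
1_{T_i\ge s}|h_i(s)|\le\Big|\sum_{j\in e}1_{T_j\ge s}h_i(s)\Big|\le|\zeta_s(e)|+\sum_{j\in e\setminus\{i\}}1_{T_j\ge s}|g_j(s)|.
\]
Squaring, taking expectations and using \eqref{volterra}, we find
\[
H_i(s)\le\Big(1+k\sum_{j\in e}w_j(s)\Big)H_i(s+1)+k\,\E\zeta_s(e)^2.
\]
Since $H_i(s)=0$ for large $s$, iteration gives $H_i(1)\le k\ee^{k^2}\sum_s\E\zeta_s(e)^2$. Finally $h_j=h_i-g_j$ and \eqref{volterra} give $H_j(1)\le4H_i(1)$, which proves \eqref{edge}.
\end{proof}

Taking $\varphi=1_{(s,t]}$ in \eqref{up} and using \eqref{means}, we obtain
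\begin{equation}\label{incr}
\V[X_t-X_s]\le C(m(t)-m(s))\quad(s\le t).
\end{equation}

\subsection{A Coupling in Finite Dimension}

Let $\bX$ be a bounded centred random vector in $\mathbb R^d$. Put $S:=I+\Cov\bX$ and $|u|_S^2:=\ip u{Su}$. For $\alpha$ in a countable set, suppose we are given an event $A_\alpha$, a real number $c_\alpha$, a weight $\lambda_\alpha\ge1$ and vectors $x_\alpha,y_\alpha\in\mathbb R^d$, with $\sum_\alpha|c_\alpha|1_{A_\alpha}$ bounded. Write $\nu_\alpha:=|c_\alpha|P(A_\alpha)$.

\begin{proposition}\label{abstract}
Suppose that the following hold for some $K\ge1$ and all $p\ge2$.
\begin{itemize}
\item[(A)] For every continuous $g:\mathbb R^d\to\mathbb R$,
\[
\E[\bX g(\bX)]=\E\sum_\alpha c_\alpha1_{A_\alpha}x_\alpha\big(g(\bX)-g(\bX-y_\alpha)\big).
\]
\item[(B)] We have $|y_\alpha|_1\le K$, and for every centred Gaussian $\theta$ with $\Cov\theta\le I$,
\[
\Big\|\sup_\alpha\lambda_\alpha^{3/2}\big(|\ip\theta{x_\alpha}|+|\ip\theta{y_\alpha}|\big)\Big\|_p\le K\sqrt p.
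\]
\item[(C)] For every $u$, $\ \sum_\alpha\nu_\alpha\lambda_\alpha^{-1}\big(\ip u{x_\alpha}^2+\ip u{y_\alpha}^2\big)\le K|u|_S^2$.
\item[(D)] For every bounded deterministic real family $(\phi_\alpha)$,
\[
\Big\|\sum_\alpha c_\alpha\phi_\alpha(1_{A_\alpha}-P(A_\alpha))\Big\|_p\le Kp^3\Big[\Big(\sum_\alpha\nu_\alpha\lambda_\alpha^2\phi_\alpha^2\Big)^{1/2}+\sup_\alpha\lambda_\alpha^2|\phi_\alpha|\Big].
\]
\end{itemize}
Then $\bX$ can be coupled with $\bZ\sim\mathcal N(0,\Cov\bX)$ so that, for all $\ell\ne0$ and $p\ge2$,
\[
\|\ip\ell{\bX-\bZ}\|_p\le C_K\,p^4\,|\ell|\log^2(2|\ell|_S/|\ell|).
\]
\end{proposition}
\begin{proof}
In this proof constants depend only on $K$. Applying (B) to one-dimensional $\theta$ shows that
\begin{equation}\label{size}
\lambda_\alpha^{3/2}(|x_\alpha|+|y_\alpha|)\le C.
\end{equation}

\emph{Interpolation.} Let $\bZ\sim\mathcal N(0,\Cov\bX)$, let $\xi\sim\mathcal N(0,I)$ and let $L$ have density $2^{-d}\ee^{-|x|_1}$. Take these independent of each other and of $(\bX,(A_\alpha))$. For $\tau\in[0,1]$ set
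\[
G_\tau:=\sqrt\tau\,\bZ+\xi,\qquad Y_\tau:=\sqrt{1-\tau}\,\bX+G_\tau+L.
\]
Let $g$ be smooth with compact support. For $0<\tau<1$,
\[
2\frac d{d\tau}\E g(Y_\tau)=\frac{\E\ip\bZ{\nabla g(Y_\tau)}}{\sqrt\tau}-\frac{\E\ip\bX{\nabla g(Y_\tau)}}{\sqrt{1-\tau}}.
\]
For linear functions, (A) says that $\Cov\bX=\sum_\alpha c_\alpha P(A_\alpha)x_\alpha y_\alpha^{\top}$. Apply Gaussian integration by parts to the first term, and (A) followed by Taylor's formula to the second. This gives
\begin{equation}\label{deriv}
\begin{split}
2\frac d{d\tau}\E g(Y_\tau)={}&-\E\sum_\alpha c_\alpha(1_{A_\alpha}-P(A_\alpha))\,\partial_{x_\alpha}\partial_{y_\alpha}g(Y_\tau)\\
&+\E\sum_\alpha c_\alpha1_{A_\alpha}\omega_\alpha\,\partial_{x_\alpha}\partial_{y_\alpha}^2g(Y_\tau),
\end{split}
\end{equation}
where
\[
\omega_\alpha:=\sqrt{1-\tau}\int_0^1(1-r)\exp\big(|L|_1-|L+r\sqrt{1-\tau}\,y_\alpha|_1\big)\,dr\in[0,\ee^K].
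\]
The Taylor remainder is initially evaluated at $Y_\tau-r\sqrt{1-\tau}\,y_\alpha$. We removed the shift by changing variables in $L$, which produced the exponential factor.

\emph{The velocity.} For $j\ge0$ let $P_j$ be the spectral projection of $S$ for $[4^j,4^{j+1})$, and let $Q_j:=\sum_{l\ge j}P_l$. As $Q_0=I$ and $Q_j=0$ for large $j$, telescoping gives
\[
\partial_{z_1}\cdots\partial_{z_n}=\sum_j\sum_{a=1}^n\partial_{P_jz_a}\prod_{b<a}\partial_{Q_{j+1}z_b}\prod_{b>a}\partial_{Q_jz_b}.
\]
Use this in \eqref{deriv} with $n=2$ and $n=3$. In each term keep the derivative that carries $P_j$, and integrate the others by parts against $G_\tau$. To write the result, let $\Sigma:=\Cov G_\tau=(1-\tau)I+\tau S$ and $\theta:=\Sigma^{-1}G_\tau$. We obtain
\begin{equation}\label{cont}
\frac d{d\tau}\E g(Y_\tau)=\E\ip{W_\tau}{\nabla g(Y_\tau)}
\end{equation}
for a random vector $W_\tau$ that does not depend on $g$. For each $j$, with $u:=P_j\ell$, the contribution to $2\ip\ell{W_\tau}$ consists of two terms of the form $-J$ and three of the form $J'$, where
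\begin{align*}
J&=\sum_\alpha c_\alpha(1_{A_\alpha}-P(A_\alpha))\ip u{z_\alpha}\ip{Q'\theta}{z'_\alpha},\\
J'&=\sum_\alpha c_\alpha1_{A_\alpha}\ip u{z_\alpha}\,\omega_\alpha\eta_\alpha,\\
\eta_\alpha&=\ip{Q'\theta}{z'_\alpha}\ip{Q''\theta}{z''_\alpha}-\E[\ip{Q'\theta}{z'_\alpha}\ip{Q''\theta}{z''_\alpha}].
\end{align*}
Here each of $z,z',z''$ is $x$ or $y$, and each of $Q',Q''$ is $Q_j$ or $Q_{j+1}$.

\emph{Size of the velocity.} Let $\epsilon:=\min\{1,2^{-j}\tau^{-1/2}\}$. The vectors $Q'\theta$ and $Q''\theta$ have covariance at most $\epsilon^2I$. By (B), both
\[
\sup_\alpha\lambda_\alpha^{3/2}|\ip{Q'\theta}{z'_\alpha}|\quad\text{and}\quad\sup_\alpha\lambda_\alpha^{3/2}|\omega_\alpha\eta_\alpha|
\]
have $L^p$ norm at most $Cp\epsilon$. Condition on $(\theta,L)$ and apply (D). By (C) and \eqref{size}, the bracket in (D) is at most $C|u|_S$ times the relevant supremum. Hence
\[
\|J\|_p+\|J'-\E[J'\mid\theta,L]\|_p\le Cp^4\epsilon|u|_S.
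\]

Given $L$, the variable $\E[J'\mid\theta,L]$ is a centred quadratic form in the standard Gaussian vector $\Sigma^{1/2}\theta$. Its matrix is
\[
B=\sum_\alpha c_\alpha P(A_\alpha)\omega_\alpha\ip u{z_\alpha}\,a'_\alpha(a''_\alpha)^\top,
\]
where $a'_\alpha:=\Sigma^{-1/2}Q'z'_\alpha$ and $a''_\alpha:=\Sigma^{-1/2}Q''z''_\alpha$. By hypercontractivity its $L^p$ norm is at most $Cp\|B\|_{\rm HS}$. Let $D$ be a matrix with $\|D\|_{\rm HS}=1$ and rows $d_l$. Since $\tau S\le\Sigma$ and the matrices $S,\Sigma,Q''$ commute, (C) gives
\[
\sum_\alpha\nu_\alpha\lambda_\alpha^{-1}|Da''_\alpha|^2\le K\sum_l|Q''\Sigma^{-1/2}d_l|_S^2\le K/\tau.
\]
Also $|a'_\alpha|\le C\epsilon/\lambda_\alpha$ by \eqref{size}. Therefore, by Cauchy--Schwarz and (C),
\[
|\operatorname{tr}(B^\top D)|\le C\epsilon\sum_\alpha\nu_\alpha\lambda_\alpha^{-1}|\ip u{z_\alpha}|\,|Da''_\alpha|\le C\epsilon\tau^{-1/2}|u|_S.
\]
This bounds $\|B\|_{\rm HS}$. As $|u|_S\le2^{j+1}|P_j\ell|$, we conclude that
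\begin{equation}\label{speed}
\|\ip\ell{W_\tau}\|_p\le Cp^4\sum_j|P_j\ell|\min\{2^j\tau^{-1/2},\tau^{-1}\}.
\end{equation}
The minimum has integral $2+j\log4$ over $[0,1]$, and $|P_j\ell|\le\min\{|\ell|,2^{-j}|\ell|_S\}$. Thus
\begin{equation}\label{length}
\int_0^1\|\ip\ell{W_\tau}\|_p\,d\tau\le Cp^4|\ell|\log^2(2|\ell|_S/|\ell|).
\end{equation}

\emph{The coupling.} Let $b_\tau(y)$ be a jointly Borel version of $\E[W_\tau\mid Y_\tau=y]$. By \eqref{cont}, the laws of $Y_\tau$ solve the continuity equation with this field. The sum in \eqref{speed} has finitely many terms, so Theorem \ref{super} applies with $q=3/2$. Let $\gamma$ be the resulting path. By the inequalities of Minkowski and Jensen, $\|\ip\ell{\gamma_1-\gamma_0}\|_p$ is at most the left side of \eqref{length}.

On an extension of the probability space we can write $\gamma_0=\bX+\xi'+L'$ and $\gamma_1=\bZ+\xi''+L''$, where the two triples have the laws of $(\bX,\xi,L)$ and $(\bZ,\xi,L)$. Since $\|\ip\ell{\xi+L}\|_p\le Cp|\ell|$, this coupling has the required property.
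\end{proof}

\subsection{Application to the Vertex Count}

\begin{proposition}\label{grid}
Let $t_1\le\dots\le t_N$ be points of $\T$ with $m(t_a)\le a$. Then $(X_{t_a})_{a\le N}$ can be coupled with a centred Gaussian vector $(Z_{t_a})_{a\le N}$ of the same covariance so that
\[
\|X_{t_a}-Z_{t_a}\|_p\le Cp^4\log^5(a+1)\qquad(a\le N,\ p\ge2).
\]
The constant depends only on $k$ and, in discrete time, on $\kappa$.
\end{proposition}
\begin{proof}
It is enough to treat discrete time. Indeed, we may then apply the result to $\mu^\epsilon$ at the times $\lfloor t_a/\epsilon\rfloor$, take a subsequential weak limit of the couplings, and use Lemma \ref{lazy} and Fatou's lemma. Put $n:=t_N$.

\emph{Encoding.} Let $\beta(b):=1+\lfloor\log_2b\rfloor$. Take an orthonormal basis $(\mathbf u_J)$ indexed by the dyadic intervals $J=[l2^r,(l+1)2^r)\subset[1,2^{\beta(N)})$ with integers $l\ge1$, $r\ge0$. On each $J$ the function $\beta$ has a constant value $\beta(J)$. An integer $b\le N$ lies in exactly $\beta(b)$ of the intervals, and $[1,a+1)$ has a partition $\mathcal J_a$ into at most $2\beta(a)$ of them. Define
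\[
\mathbf f_b:=\beta(b)^{-5/2}\sum_{J\ni b}\mathbf u_J,\qquad \ell_a:=\sum_{J\in\mathcal J_a}\beta(J)^{5/2}\mathbf u_J.
\]
Then
\[
\ip{\ell_a}{\mathbf f_b}=1_{b\le a},\quad|\mathbf f_b|=\beta(b)^{-2},\quad|\mathbf f_b|_1\le1,\quad1\le|\ell_a|\le2\beta(a)^3.
\]
For $1\le s\le n$ let $a(s):=\min\{a:t_a\ge s\}$ and $f(s):=\mathbf f_{a(s)}$. For $s>n$ let $f(s):=0$. Note that $\Lambda(s)\le2\beta(a(s))$ for $s\le n$. The vector
\[
\bX:=\sum_i\big(f(T_i)-\E f(T_i)\big)
\]
is bounded and satisfies $\ip{\ell_a}\bX=X_{t_a}$. By \eqref{incr}, $|\ell_a|_S^2\le|\ell_a|^2+Ca$. So the claim will follow from Proposition \ref{abstract} once we verify (A)--(D) with $K$ depending only on $k$ and $\kappa$.

An index is a tuple $\alpha=(s,i,\iota,\delta)$. Here $1\le s\le n$, $i$ is a vertex, $\iota\in\{0,1\}$, and $\delta$ is a set of at most $k$ pairs $(j,r)$ with $j$ a vertex and $s<r\le n+1$. Define
\[
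A_\alpha:=\Big\{T_i\ge s,\ \ 1_{i\in e_s}=\iota,\ \ \{(j,\min\{T_j',n+1\}):T_j=s\}=\delta\Big\},
\]
\[
c_\alpha:=\iota-M_i,\qquad\lambda_\alpha:=\Lambda(s),
\]
\[
x_\alpha:=f(s)-\E f(s+T_i),\qquad y_\alpha:=\sum_{(j,r)\in\delta}(f(s)-f(r)).
\]
For given $(s,i)$, exactly one $A_\alpha$ occurs if $T_i\ge s$, and none otherwise. Hence
\begin{equation}\label{mass}
\sum_{\alpha\text{ with time }s}|c_\alpha|1_{A_\alpha}\le\sum_i(1_{i\in e_s}+M_i)\le2k.
\end{equation}

\emph{Condition (A).} By \eqref{doob}, $\bX=\sum_sD_s$, where $D_s$ is the sum of $c_\alpha1_{A_\alpha}x_\alpha$ over the indices with time $s$. Let $\bX^{(s)}$ be the value of $\bX$ when $e_s$ is replaced by the empty edge. This replacement delays each vertex $j$ with $T_j=s$ until $T_j'$ and affects no other arrival. So $\bX^{(s)}=\bX-y_\alpha$ on $A_\alpha$ if $\alpha$ has time $s$. Given $(e_r)_{r\ne s}$, the vector $\bX^{(s)}$ is fixed and $D_s$ has mean zero. Thus $\E[D_sg(\bX^{(s)})]=0$, and summing over $s$ gives (A).

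\emph{Condition (B).} Each of $x_\alpha,y_\alpha$ is a combination of vectors $f(r)$ with $r\ge s$, whose coefficients have absolute sum at most $2k$. So $|y_\alpha|_1\le2k$, and the supremum in (B) is at most $C\max_b\beta(b)^{3/2}|\ip\theta{\mathbf f_b}|$. There are at most $2^{l-1}$ indices $b$ with $\beta(b)=l$, and the corresponding Gaussian variables have variance at most $1/l$. The maximum therefore exceeds $x\ge2$ with probability at most $\sum_{l\ge1}2^l\ee^{-lx^2/2}\le4\ee^{-x^2/2}$.

\emph{Condition (C).} Let $\varphi:=\ip uf$, so that $|\varphi|\le|u|$. By \eqref{down} it suffices to bound the left side of (C) by $C\sum_i\V[\varphi(T_i)]+C|u|^2$. Since $\E|1_{i\in e_s}-M_i|=2M_iq_i$,
\[
\sum_\alpha\nu_\alpha\ip u{x_\alpha}^2=2\sum_i\V[\varphi(T_i)].
\]
By \eqref{mass} and Cauchy--Schwarz, with $\varphi_j:=\varphi-\E\varphi(T_j)$,
\[
\sum_\alpha\frac{\nu_\alpha}{\lambda_\alpha}\ip u{y_\alpha}^2\le4k^2\sum_j\Big(\V[\varphi(T_j)]+\E\frac{\varphi_j(T_j')^2}{\Lambda(T_j)}\Big).
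\]
In the last expectation, the vertices with $M_j>1/2$ contribute at most $C|u|^2$ in total. So do the events $M_jT_j'>4\Lambda(T_j)$, by Lemma \ref{late}. For $M_j\le1/2$ and $s<r$ we have $P(T_j=s,T_j'=r)=M_j^2q_j^{r-2}\le2M_jP(T_j=r)$. The remaining contribution of $j$ is therefore at most
\[
\sum_r(r-1)\,2M_jP(T_j=r)\,\varphi_j(r)^2\,\frac4{M_jr}\le8\V[\varphi(T_j)].
\]

\emph{Condition (D).} Splitting according to the sign of $c_\alpha\phi_\alpha$, it is enough to consider
\[
F[\phi]:=\sum_\alpha|c_\alpha|\phi_\alpha1_{A_\alpha},\qquad\phi\ge0,
\]
which is a bounded function of $e_1,\ldots,e_n$. Replace $e_r$ by $e_r'$, and let $\mathcal D_r$ be the set of $\alpha$ for which $A_\alpha$ holds before the replacement but not after it. With $R$ as in Lemma \ref{late}, computed before the replacement, we claim that
\begin{equation}\label{destroy}
\sum_{\alpha\in\mathcal D_r}\frac{|c_\alpha|}{\lambda_\alpha}\le CR,\qquad
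\sum_rP(\alpha\in\mathcal D_r\mid\mathcal F_n)\le CR\lambda_\alpha1_{A_\alpha}.
\end{equation}
The first bound holds for every value of $e_r'$. In the second, $e_r'$ is an independent draw from $\mu$.

For the first bound, $A_\alpha$ is determined by the pairs $(T_j,T_j')$, and these change only for $j\in e_r\cup e_r'$. So if $\alpha\in\mathcal D_r$, then either $s$ is the old or new value of $T_j$ for such a $j$, or $i\in e_r\cup e_r'$. The first case involves at most $4k$ times $s$ and contributes at most $8k^2$, by \eqref{mass}. In the second case each $i$ contributes at most $1+\sum_{s<T_i}M_i/\Lambda(s)\le3R$, by \eqref{slow}.

For the second bound, suppose that $A_\alpha$ holds. Set aside $r=s$ and $r\in\{T_j,T_j':j\in e_s\}$, which are at most $2k+1$ values. For any other $r$, the event $A_\alpha$ survives unless $r<s$ and $i\in e_r'$, or $r<T_j'$ and $j\in e_r'$ for some $j$ with $T_j=s$. The probabilities of these possibilities sum to at most
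\[
M_is+\sum_{j:T_j=s}M_jT_j'\le(k+1)R\Lambda(s),
\]
where we used $s\le T_i$ and \eqref{slow} for the first term. This proves \eqref{destroy}.

Now $(F-F_r)_+\le\sum_{\alpha\in\mathcal D_r}|c_\alpha|\phi_\alpha$. By \eqref{destroy} and Cauchy--Schwarz,
\[
(F-F_r)_+\le CR\sup_\alpha\lambda_\alpha\phi_\alpha,\qquad V^+\le CR^2F[\lambda^2\phi^2].
\]
Theorem \ref{BBLM}, H\"older's inequality and Lemma \ref{late} give
\begin{equation}\label{self}
\|F[\phi]-\E F[\phi]\|_p\le Cp^{3/2}\|F[\lambda^2\phi^2]\|_p^{1/2}+Cp^2\sup_\alpha\lambda_\alpha\phi_\alpha.
\end{equation}
Let $\chi:=\lambda^2\phi^2$ and $\Phi:=\sup_\alpha\lambda_\alpha^2\phi_\alpha$. Then $\lambda^2\chi^2\le\Phi^2\chi$ and $\lambda\chi\le\Phi^2$, so \eqref{self} applied to $\chi$ yields
\[
\|F[\chi]\|_p\le\E F[\chi]+Cp^{3/2}\Phi\|F[\chi]\|_p^{1/2}+Cp^2\Phi^2.
\]
Hence $\|F[\chi]\|_p\le2\E F[\chi]+Cp^3\Phi^2$. As $\E F[\chi]=\sum_\alpha\nu_\alpha\lambda_\alpha^2\phi_\alpha^2$, substituting this into \eqref{self} proves (D).
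\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In discrete time we let constants depend on $\kappa$ as well. Put $t_0:=0$ and $t_a:=\sup\{t\in\T:m(t)\le a\}$ for $a\ge1$. If some $t_a$ is infinite, there are only finitely many vertices. In that case stop at the first such $a$ and put $X_\infty=Z_\infty=0$. We have $a-k\le m(t_a)\le a$ for finite $t_a$, and always $m(t_{a+1})-m(t_a)\le k+1$.

Apply Proposition \ref{grid} to the finite $t_a$ with $a\le N$, and take a subsequential weak limit as $N\to\infty$. By Fatou's lemma, the bound of that proposition holds for all $a$ in the limiting coupling. By \eqref{incr}, a centred Gaussian process with the covariance of $X$ has a continuous version. Sample the rest of $V$ and of $Z$ from their conditional laws given $(X_{t_a})$ and $(Z_{t_a})$, respectively.

Since $|V_t|$ is increasing, \eqref{means} gives $X_{t_a}-C\le X_t\le X_{t_{a+1}}+C$ on $[t_a,t_{a+1}]$. By \eqref{incr}, the Sudakov--Fernique comparison with Brownian motion and Borell's inequality, the oscillation of $Z$ on this interval has $L^p$ norm at most $C\sqrt p$. So $\Delta_a:=\sup_{t_a\le t\le t_{a+1}}|X_t-Z_t|$ satisfies
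\[
\|\Delta_a\|_p\le Cp^4\log^5(a+2).
\]
Take $p_a:=3\log(a+2)$. For a large enough $C'$, the variable $\Delta_a':=\Delta_a/(C'\log^9(a+2))$ has $\|\Delta'_a\|_{p_a}\le1/\ee$. Therefore
\[
\E\sup_a\Delta'_a\le1+\sum_a\E(\Delta_a')^{p_a}\le1+\sum_{a\ge0}(a+2)^{-3}.
\]
This proves the theorem, because $\Lambda(t)\ge c\log(a+2)$ for $t\ge t_a$.
\end{proof}

As $\Lambda$ is increasing, we obtain a quantitative functional limit theorem.

\begin{corollary}\label{fclt}
If $\sigma(t)>0$, the Wasserstein-$1$ distance, with respect to the supremum norm, between the laws of $(X_s/\sigma(t))_{s\le t}$ and $(Z_s/\sigma(t))_{s\le t}$ is at most $C\Lambda(t)^9/\sigma(t)$, with $C$ as in Theorem \ref{main}.
\end{corollary}

To evaluate such bounds, put $v(t):=m(2t)-m(t)=\sum_i\ee^{-M_it}(1-\ee^{-M_it})$. This is the urn variance used in \cite{eriksson}. Since $\sum_i\V[1_{T_i\le t}]=\E|V_{2t}|-\E|V_t|$, Lemma \ref{var} and \eqref{means} give
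\begin{equation}\label{equiv}
1+\sigma^2(t)\asymp1+v(t),
\end{equation}
with constants depending on $k$ and $\kappa$.

\begin{example}\label{power}
Let $\mu_{\{i,j\}}\propto(ij)^{-\gamma}$ for $i\ne j$, with $\gamma>1$. The connectedness assumption of \cite{eriksson} holds only for $\gamma>2$ \cite[Example 10]{eriksson}. For every $\gamma>1$ we have $M_i\asymp i^{-\gamma}$, so $m(t)\asymp v(t)\asymp t^{1/\gamma}$. The fluctuations have order $t^{1/(2\gamma)}$, while the coupling error is $O(\log^9t)$.

The same orders hold for the path $\mu_{\{i,i+1\}}\propto i^{-\gamma}$. There, in continuous time, the covariances of neighbouring vertices with $i\asymp t^{1/\gamma}$ make up a positive proportion of $\sigma^2(t)$. So the urn scheme with intensities $M_i$ does not even have the right asymptotic variance.
\end{example}

\section{Sharpness}\label{sharp}

The vertex count never decreases, whereas its Gaussian approximation sometimes does. This forces a logarithmic error, much as the Erd\H{o}s--R\'enyi law does for random walks.

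\begin{proposition}\label{lower}
Suppose that $m(t)\ge\log^2t$ for all large $t$. Then, for all large $t\in\T$, every coupling of $X$ with a centred Gaussian process $Z$ of the same covariance satisfies
\[
\E\sup_{s\le t}|X_s-Z_s|\ge c\Lambda(t).
\]
\end{proposition}
\begin{proof}
Let $l:=\lfloor\epsilon\log m(t)\rfloor$, where $\epsilon>0$ will depend only on $k$. With $t_a$ as in the preceding proof, consider the intervals $(t_{al},t_{(a+1)l}]$ for $1\le a\le m(t)/l-1$. For large $t$ they lie in $[1,t]$, and the expected number of vertices arriving in each is between $l/2$ and $2l$, by \eqref{means}. Call an interval short if the ratio of its endpoints is at most $2$. At most $\log_2t\le2\sqrt{m(t)}$ are not short, so at least $\sqrt{m(t)}$ are short.

For a short interval $I$ we have $P(T_i\in I)\le1/4$, because $P(T_i>2s)=P(T_i>s)^2$. Hence, for distinct short intervals $I,I'$,
\[
\sum_i\V[1_I(T_i)-1_{I'}(T_i)]\ge\frac34\sum_iP(T_i\in I\cup I')\ge\frac34l.
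\]
Write $Z(I)$ and $X(I)$ for the increments over $I$. By \eqref{down}, $\V[Z(I)-Z(I')]\ge cl$ for large $t$. Sudakov's inequality over the short intervals gives
\[
\E\max_I(-Z(I))\ge c\sqrt{l\log m(t)}\ge3l
\]
if $\epsilon$ is small enough. But $X(I)\ge-2l$ since $|V_s|$ is increasing. Therefore
\[
2\,\E\sup_{s\le t}|X_s-Z_s|\ge\E\max_I(X(I)-Z(I))\ge l.\qedhere
\]
\end{proof}

\section{Envelopes}\label{env}

For a positive, continuous, non-decreasing function $\psi$ on $[1,\infty)$, put
\[
\mathcal I(\psi):=\int_1^\infty\psi(t)\,\ee^{-\psi(t)^2/2}\,\frac{dt}t.
\]
The classical test of Kolmogorov, Petrovsky, Erd\H{o}s and Feller \cite{im,feller} says that, for a Brownian motion $B$ observed on either of our time sets, $B_t\le\psi(t)\sqrt t$ holds eventually forever with probability one if $\mathcal I(\psi)<\infty$, and with probability zero otherwise.

\begin{theorem}\label{test}
Suppose that $\sigma(t)\ge\Lambda(t)^9\sqrt{\log\log t}$ for all large $t\in\T$, and let $\psi$ be as above. Then
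\[
|V_t|\le\E|V_t|+\psi(t)\sigma(t)
\]
holds eventually forever with probability one if $\mathcal I(\psi)<\infty$, and with probability zero otherwise. The same is true of $|V_t|\ge\E|V_t|-\psi(t)\sigma(t)$.
\end{theorem}
\begin{proof}
We first prove the test for $Z$. Let $r(s,t)$ be the correlation of $X_s$ and $X_t$, where $s\le t$ are large.

\emph{Divergent integral.} In discrete time $X_t$ is a symmetric function of $t$ independent identically distributed variables. Conditioning on $s$ of them retains a fraction $\binom sj/\binom tj\le s/t$ of the variance of the Hoeffding component of order $j\ge1$. (This argument is standard; compare \cite{dks}.) Thus $\V[\E[X_t\mid\mathcal F_s]]\le(s/t)\sigma^2(t)$, and so
\[
r(s,t)\le\sqrt{s/t}.
\]
In continuous time the same follows for rational $s/t$ by cutting $[0,t]$ into equal pieces, and then in general by \eqref{incr}. Slepian's inequality now gives, for every large $T$,
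\[
P(Z_t\le\psi(t)\sigma(t)\text{ for all }t\ge T)\le P(B_t\le\psi(t)\sqrt t\text{ for all }t\ge T).
\]
The right side is zero if $\mathcal I(\psi)=\infty$.

\emph{Convergent integral.} The variance need not be monotone, so we change the clock to $\varrho(t):=\log(t^2/v(t))$. Since $v(t)/t$ is decreasing and $v(t)\ge tm'(2t)$,
\[
\varrho(t)-\varrho(s)\ge\log(t/s),\qquad\varrho'(t)=\frac2t-\frac{2m'(2t)-m'(t)}{v(t)}\ge\frac{m'(t)}{v(t)}.
\]
If $\varrho(t)-\varrho(s)\le1$, then $v\le3v(s)$ on $[s,t]$, and so $m(t)-m(s)\le3v(s)(\varrho(t)-\varrho(s))$. By \eqref{incr} and \eqref{equiv}, there is $A=A(\mu)\ge1$ such that, for large $s$ and such $t$,
\[
1-r(s,t)\le\frac{2\V[X_t-X_s]}{\sigma^2(s)}\le A(\varrho(t)-\varrho(s)).
\]
On the block $\T_b:=\{t\in\T:b\le2A\varrho(t)<b+1\}$, with $b$ a large integer, this implies $r(s,t)\ge\exp(-2A(\varrho(t)-\varrho(s)))$. Compare $Z/\sigma$ by Slepian's inequality with a stationary Ornstein--Uhlenbeck process of covariance $\ee^{-|x-x'|}$ on $[0,1]$. The maximum of the latter exceeds $y\ge1$ with probability at most $Cy\ee^{-y^2/2}$ \cite{pickands}, so
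\[
P\Big(\sup_{t\in\T_b}Z_t/\sigma(t)>y\Big)\le Cy\ee^{-y^2/2}.
\]
For large $t\in\T$ we have $v(t)\ge1$ and hence $\varrho(t)\le2\log t$. Thus $\psi\ge y_b:=\psi(\ee^{b/(4A)})$ on $\T_b$. If $\mathcal I(\psi)<\infty$, then $\sum_by_b\ee^{-y_b^2/2}<\infty$, and the Borel--Cantelli lemma completes the test for $Z$.

\emph{Transfer to $X$.} A bounded $\psi$ can be replaced for large $t$ by the larger function $\sqrt{\log\log t}$, whose integral also diverges. So assume that $\psi\to\infty$. For large $t$ let $\psi_0:=2\sqrt{\log\log t}$ and $\psi_1:=\min\{\psi,\psi_0\}$. The integral converges for $\psi_0$, so it converges for $\psi_1$ if and only if it does for $\psi$. For each integer $j$, the function $\psi_1+j/\psi_1$ is eventually positive and non-decreasing, and its integral converges if and only if that of $\psi_1$ does. By Theorem \ref{main} and the assumption on $\sigma$, almost surely
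\[
|X_t-Z_t|/\sigma(t)=O(1/\psi_1(t)).
\]
Applying the test for $Z$ to all the functions $\psi_1+j/\psi_1$ therefore proves the test for $X$ and $\psi_1$.

As $\psi_1\le\psi$, the convergent case follows. In particular $X_t\le\psi_0(t)\sigma(t)$ eventually forever, so at large times $X_t>\psi_1(t)\sigma(t)$ implies $X_t>\psi(t)\sigma(t)$. This settles the divergent case. The lower envelope is treated by using $-Z$.
\end{proof}

Taking $\psi(t)=\sqrt{c\log\log t}$ for large $t$ gives the following, which applies for instance to every measure in Example \ref{power}.

\begin{corollary}
Under the variance assumption of Theorem \ref{test}, almost surely
\[
\limsup_{t\to\infty}\frac{\pm(|V_t|-\E|V_t|)}{\sqrt{2\V[|V_t|]\log\log t}}=1.
\]
\end{corollary}

\appendix
\section{Slowly Diverging Variance}

In this appendix $\sigma$ always denotes the continuous time standard deviation. We show that if $v(t)\to\infty$, then $X_t/\sigma(t)\to\mathcal N(0,1)$ in either time. For eventually forever connected graphs $\sigma^2\sim v$ \cite[Theorem 9 and Proposition 17]{eriksson}, so this contains \cite[Theorem 14]{eriksson}.

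In continuous time, the martingale $s\mapsto\E[|V_t|\mid\mathcal F_s]$ on $[0,t]$ has jumps of size at most $k$. Its predictable quadratic variation at time $t$ is
\[
\Gamma=\int_0^t\sum_e\mu_e\zeta_e(s)^2\,ds,\qquad\zeta_e(s):=\sum_{i\in e}1_{T_i\ge s}\ee^{-M_i(t-s)}\in[0,k],
\]
and $\E\Gamma=\sigma^2(t)$. Put
\[
W:=\int_0^t\sum_e\mu_e\zeta_e(s)\,ds=\sum_i\big(\ee^{-M_i(t-T_i)_+}-\ee^{-M_it}\big).
\]
Both $\Gamma$ and $2kW-\Gamma$ are increasing functions of the independent edge arrival times. By Harris's inequality their covariance is non-negative, so $\V[\Gamma]\le4k^2\V[W]$. The $i$th summand of $W$ lies in $[0,1-\ee^{-M_it}]$ and has second moment at most $2\ee^{-M_it}$. Its variance is therefore at most $3\ee^{-M_it}(1-\ee^{-M_it})$. Lemma \ref{var} gives $\V[\Gamma]\le Cv(t)\le C\sigma^2(t)$. Hence $\Gamma/\sigma^2(t)\to1$ in probability. As the normalized jumps tend to zero uniformly, the martingale central limit theorem \cite[Chapter 5]{ls} applies.

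For discrete time we follow \cite{dutko,eriksson}. Let $V$ now be the discrete process and let $N$ be an independent Poisson variable of mean $n$. The sequence $\E|V_n|$ is concave, with $\E|V_{n+1}|-\E|V_n|\le m'(n)$. Together with monotonicity and \eqref{means}, this gives
\[
\E\big||V_N|-|V_n|\big|\le2\sqrt n\,m'(n)+k.
\]
For every $l$, Cauchy--Schwarz and $nm'(2n)\le v(n)$ give
\[
\sqrt n\,m'(n)\le o(1)+\Big(v(n)\sum_{i>l}M_i\Big)^{1/2}.
\]
Letting $l\to\infty$ shows that $(|V_N|-|V_n|)/\sigma(n)\to0$ in $L^1$, and the claim follows from the continuous case.

\end{document}
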